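# Model Volume and Maximal Chains in Distributive Lattices: A Square Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The logarithm of the Fisher volume, $\log V$, is the part of the minimum description length (MDL) penalty that separates models of equal dimension. Cheema and Sugiyama proposed that, for statistical lattice models, it splits into a *richness* term, which reflects the lattice, and a factorially decaying *distinguishability* term. We ask which invariant of the lattice the volume measures, and answer this for the log-modular model on every finite distributive lattice. If the lattice has rank $D$ and $D!\exp(-hD)$ maximal chains, then
$$\log V=-\tfrac12hD+O\big(D\log(2+h)\big),$$
with an absolute constant. Richness is therefore half the logarithm of the number of maximal chains. It follows that the MDL penalty changes sign near the sample size $\exp(h)$, which can be far below $D$. It also follows that Gaussian polynomial systems supported on an arbitrary order polytope obey a square root law for their number of real solutions.

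## 1 Introduction

The criteria of Rissanen [20] and Balasubramanian [3] charge a model for its dimension $D$ and for its volume $V$ in the Fisher metric. For $N$ observations, in the normalization of Cheema and Sugiyama [5], the charge is
$$\mathrm{Pen}_N=\frac D2\log\frac{N}{2\pi\mathrm e}+\log V. \tag{1}$$
Those authors observed that the second term can overpower the first as $D$ grows, and related this to double descent. For log-linear models on a lattice, they bounded $\log V$ by a richness term plus the log-volume of a simplex. They compared the latter with the probability $1/D!$ that $D$ random numbers arrive in a prescribed order.

However, when every lattice element carries a parameter, as in [5], the model is the whole probability simplex. Its volume then depends only on the size of the lattice. For the order to matter, some parameters must be removed. The simplest choice keeps only those of the join-irreducible elements. On a Boolean lattice this gives independent bits, and on a chain it gives the full simplex again. Other distributive lattices give models of random Young diagrams, plane partitions and monotone Boolean functions.

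In this paper we ask *which combinatorial invariant determines the volume of these models*. The answer is the probability that a random ordering of the join-irreducibles respects their partial order. The volume is its square root, up to an error that is controlled uniformly over all distributive lattices (Theorem 1).

### 1.1 Model Volumes and Real Zeros

Explicit volumes of discrete models are mostly confined to cases in which the integral factorizes. Examples are complete spin models and their products [4, 6], and certain Bayesian networks [21]. Beretta et al. [4] also computed volumes numerically for all models on four spins. Dowty [7] proved $\pi^D\le V\le\binom ND\pi^D$ for logistic regression.

The same integral gives the expected number of real zeros of a Gaussian polynomial system [8, 16]. This number is the square root of the complex count for the Kostlan–Shub–Smale ensemble [23]. Rojas [22] treated products of simplices, which correspond below to disjoint unions of chains. Malajovich [16] obtained square root scaling under dilation of a fixed support.

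For general supports, Malajovich and Rojas [17, Theorem 4] proved a square root upper bound on a region of parameter space. It contains the Lebesgue measure of that region, and so is infinite for the whole model. Mathis [18] gave a lower bound in terms of the volume and diameter of the Newton polytope. In our setting, his bound and the complex count leave a gap of order $D\log D$ in $\log V$. Order polytopes also appear in the work of Soprunova and Sottile [24], who bound from below the real solutions of special deterministic systems.

Our main task is to bound the natural parameters in terms of the expectation parameters. Straszak and Vishnoi [26] give such bounds for general polytopes, with polynomial losses in $D$. A polynomial loss in each coordinate costs order $D\log D$ in $\log V$, which would swamp the answer. Correlation inequalities allow us to avoid it.

### 1.2 Information Geometry of Order Ideals

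By Birkhoff's theorem, a finite distributive lattice is the lattice $J(Q)$ of ideals (down-sets) of its poset $Q$ of join-irreducibles. Its rank is $D=|Q|\ge1$. Its maximal chains correspond to the linear extensions of $Q$, whose number we denote by $e(Q)$. Put
$$\omega=\frac{e(Q)}{D!},\qquad h=\frac1D\log\frac1\omega\in[0,\log D].$$

**Definition 1 (Log-Modular Lattice Model).** For $\theta\in\mathbb R^Q$ and $I\in J(Q)$, let
$$\mathbb P_\theta(I)=\exp\big(\theta(I)-\psi(\theta)\big),\qquad \theta(I)=\sum_{i\in I}\theta_i,$$
where $\psi$ is the log-partition function.

These are the positive distributions with $\mathbb P(I\cup I')\mathbb P(I\cap I')=\mathbb P(I)\mathbb P(I')$. They form the positive part of the Hibi variety [11].

Write $x_i=\mathbf 1_{i\in I}$ and $x_A=(x_i)_{i\in A}$. The expectation parameters are $\eta=\mathbb E_\theta[x]$. The metric tensor in the $\theta$ co-ordinates is $\mathcal G=\partial\eta/\partial\theta=\operatorname{Cov}_\theta(x)$, with entries $\eta_{i\vee j}-\eta_i\eta_j$ [2, 27]. The map $\theta\mapsto\eta$ is a diffeomorphism onto the interior of the *order polytope*
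$$\mathcal O=\{\eta\in[0,1]^Q:\ \eta_i\ge\eta_j\text{ whenever }i<j\}.$$
The Fisher volume is
$$V=\int_{\mathbb R^Q}\sqrt{\det\mathcal G}\,d\theta=\int_{\mathcal O}\frac{d\eta}{\sqrt{\det\mathcal G}}. \tag{2}$$
(The lattice calculation in [5] integrates $\sqrt{\det\mathcal G}$ against $d\eta$. We use the invariant volume (2).)

We use three groups of known facts.

**Poset polytopes.** The *chain polytope* $\mathcal C$ consists of those $y\in[0,1]^Q$ whose sum over every chain is at most $1$. Stanley [25] showed that $\operatorname{vol}\mathcal O=\omega$, and that
$$y_i=\eta_i-\max_{j>i}\eta_j\qquad(\max\emptyset=0) \tag{3}$$
defines a volume-preserving bijection $\mathcal O\to\mathcal C$.

**The largest box.** Following Kahn and Kim [12], let $a\in\mathcal C$ maximize $\prod_i a_i$. Then
$$\sum_i\frac{y_i}{a_i}\le D\quad\text{for all }y\in\mathcal C,\qquad\text{and}\qquad \prod_i a_i\le\omega\le\mathrm e^D\prod_i a_i. \tag{4}$$
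The first statement is the first-order optimality condition. The second follows because $\mathcal C$ lies between a box and a simplex.

**Correlation inequalities.** Give each ideal the weight $m(I)=\exp\theta(I)$. The four functions theorem [1] gives $m(\mathcal A)m(\mathcal B)\le m(\mathcal A\vee\mathcal B)m(\mathcal A\wedge\mathcal B)$ for any families $\mathcal A,\mathcal B$ of ideals. Here $\vee$ and $\wedge$ denote all pairwise unions and intersections. The FKG inequality [10] says that, under the normalized weight on any interval of $J(Q)$, increasing events are positively correlated. The same holds for decreasing events.

Throughout, $H$ is Shannon entropy, and $C$ is a positive absolute constant that may change from line to line. We set
$$\varphi(t)=t\Big(1+\log\frac1t\Big)=\int_0^t\log\frac1s\,ds .$$
This function is increasing and concave on $[0,1]$. It bounds the entropy of a bit with mean $t$.

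## 2 The Volume of Distributive Lattice Models

### 2.1 Richness and Distinguishability

We begin with a family for which the integral factorizes.

**Remark 1 (Forest Volume).** Suppose that each element of $Q$ has at most one lower cover, its parent. Let $d_i=|\{j:j\ge i\}|$, and let $q_i$ be the probability that $i$ is present given that all elements below it are. In the co-ordinates $q\in(0,1)^Q$ the metric is diagonal, with entries $\big(\prod_{j<i}q_j\big)/\big(q_i(1-q_i)\big)$. Hence, with $\mathrm B$ the Beta function,
$$V=\prod_i\mathrm B\Big(\frac{d_i}2,\frac12\Big),\qquad\text{whereas}\qquad\omega=\prod_i\frac1{d_i}$$
by the hook formula for forests [13]. In particular, a chain has volume $V_{\rm chain}=\pi^{(D+1)/2}/\Gamma(\frac{D+1}2)$. The ratio $(V/\sqrt\omega)^{1/D}$ equals $\pi$ for an antichain, and tends to $\sqrt{2\pi}$ for long chains.

Our main result is that this square root relation persists without any factorization.

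**Theorem 1 (Square Root Law).** *There is an absolute constant $C$ such that, for every finite distributive lattice,*
$$\log V=\overbrace{\tfrac12\log e(Q)}^{\text{richness}}+\overbrace{\tfrac12\log\frac1{D!}}^{\text{distinguishability}}+\;Dr,\qquad\text{where}\quad\log2\le r\le6\log(1+h)+C .$$

The three terms play different roles.

- The first counts the maximal chains, that is, the ways to build the top of the lattice one irreducible at a time. It vanishes for a chain and is largest for a Boolean lattice.
- The second depends only on the dimension. Up to $O(D)$ it is $\log V_{\rm chain}$, the log-volume of the probability simplex. Richness can cancel it completely.
- The third is $O(D)$ when $h$ is bounded. Whenever $h\to\infty$, however slowly, it is negligible, and $\log V\sim-\frac12hD$.

In particular, $V\le C^D$ for all distributive lattices. Along any sequence of them, $V^{1/D}\to0$ if and only if $h\to\infty$.

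*Proof of the lower bound.* Fix $\eta$. For non-maximal $i$, let $j(i)$ attain the maximum in (3), and put $z_i=x_i-x_{j(i)}$. For maximal $i$, put $z_i=x_i$. The map $x\mapsto z$ is unitriangular, and $z_i$ is a bit with mean $y_i$. Hadamard's inequality gives $\det\mathcal G\le\prod_iy_i$. Hence
$$V\ge\int_{\mathcal C}\prod_iy_i^{-1/2}\,dy=2^D\lambda(\mathcal C),\qquad\text{where}\quad\lambda(K)=\int_K\prod_i\frac{dy_i}{2\sqrt{y_i}}.$$

It remains to show that $\lambda(K)^2\ge\operatorname{vol}K$ for every compact down-closed subset $K$ of the non-negative orthant. We use induction on the dimension, starting from dimension zero. Let $K_t$ be the section of $K$ at last co-ordinate $t$, and let $F(t)=\int_0^t\lambda(K_s)\,ds/(2\sqrt s)$. The sections decrease, so $F(t)\ge\sqrt t\,\lambda(K_t)$. For almost every $t$ we therefore have
$$(F^2)'(t)=\frac{F(t)\lambda(K_t)}{\sqrt t}\ge\lambda(K_t)^2\ge\operatorname{vol}K_t .$$
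Integrating proves the claim, and so $V\ge2^D\sqrt\omega$. ∎

### 2.2 The Size of the Natural Parameters

The upper bound starts from the Cauchy–Schwarz inequality, as in [17]. If $\Theta$ is the preimage of a region $B\subseteq\operatorname{int}\mathcal O$, then
$$\int_\Theta\sqrt{\det\mathcal G}\,d\theta\le\sqrt{\operatorname{vol}\Theta\cdot\operatorname{vol}B}. \tag{5}$$
We must therefore show that $\Theta$ is small. A single natural parameter can be of order $D$ well inside $\mathcal O$, as happens when one element lies below $D-1$ incomparable ones. The next two lemmas limit how many parameters can be large at once. In both, $\eta=\eta(\theta)$, and entropies are taken under $\mathbb P_\theta$.

**Lemma 1 (Localized Displacement).** *Let $v$ be supported on $A\subseteq Q$, with $\|v\|_\infty\le\gamma\le1$ and $\eta+v\in\operatorname{int}\mathcal O$. Then*
$$\theta\cdot v\le H(x_A)+4D\varphi(\gamma).$$

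Convex duality alone gives $\theta\cdot v\le H(x_Q)$. Lemma 1 replaces this by the entropy of the co-ordinates that move. The next lemma says that large parameters occur only on a set of low entropy.

**Lemma 2 (Bounded or Predictable).** *Let $\delta_i$ be the least of $\eta_i$, $1-\eta_i$, and the numbers $|\eta_i-\eta_j|$ for $j\ne i$ comparable to $i$. For every integer $\Delta\ge1$ and every $\varepsilon\in(0,\frac12]$, there is a set $W\subseteq Q$ such that*
$$H(x_W)\le\frac D\Delta\log\frac1\varepsilon+D\varphi(2\varepsilon),$$
*and*
$$|\theta_i|\le6\Delta^2\log\frac1{\delta_i}+2\log\frac1\varepsilon\qquad\text{for all }i\notin W.$$

The lemmas are proved in Appendix A. In Appendix B we cover $\operatorname{int}\mathcal O$ by cells, apply (5) to each, and sum. Lemma 1 handles the cells in the bulk, and the two lemmas together handle those very close to the boundary.

**Remark 2 (Log-Modularity Is Needed).** The upper bound does not follow from the polytope and the FKG inequality alone. Consider the weights $\exp(\beta|I|^2+\theta(I))$ with $\beta\ge0$. They are log-supermodular and have the same polytope.

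For a linear extension $\sigma:Q\to\{1,\dots,D\}$, put $\theta^\sigma_i=-\beta(2\sigma(i)-1)$. At $\theta^\sigma$ the exponent vanishes on the initial segments of $\sigma$, and is at most $-2\beta$ on all other ideals. So, on a ball of fixed radius around $\theta^\sigma$, the model converges to the chain model as $\beta\to\infty$. These balls are eventually disjoint. Letting the radius grow gives $\liminf_{\beta\to\infty}V\ge e(Q)V_{\rm chain}$. For an antichain this is $\exp(\frac12D\log D+O(D))$.

## 3 Code Lengths and Real Zeros

Substituting Theorem 1 into (1) locates the sample size at which the volume overpowers the dimension.

**Corollary 1 (Sign of the MDL Penalty).** *For every finite distributive lattice,*
$$\mathrm{Pen}_N=\frac D2\Big(\log N-h+O\big(\log(2+h)\big)\Big).$$
*The penalty is positive if $N\ge5\,\mathrm e^h$, and negative if $N\le\mathrm e^h/\big(C(1+h)^{12}\big)$.*

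The descent described in [5] is thus governed by the ratio $\mathrm e^h/N$. For a chain $\mathrm e^h\asymp D$, and the change of sign resembles an interpolation threshold. The examples below show that this is special. The exact minimax regret is never negative, so a negative value of (1) also signals that the expansion is being used outside its range.

**Corollary 2 (Partitions and Monotone Functions).** *As $n\to\infty$, the following hold.*

1. *For $Q=\{1,\dots,n\}^d$ with $d$ fixed (Young diagrams for $d=2$, plane partitions for $d=3$), we have $\mathrm e^h\asymp D^{1/d}$ and*
$$\log V=-\tfrac12n^d\log n+O_d(n^d\log\log n).$$
2. *For $Q=\{0,1\}^n$ (monotone Boolean functions), we have $\mathrm e^h\asymp\sqrt{\log D}$ and*
$$\log V=-2^{n-2}\log n+O(2^n\log\log n).$$

*Proof.* In the first case, $Q$ is partitioned into $n^{d-1}$ chains of length $n$, so $\omega\le(n!)^{-n^{d-1}}$. Also $\mathcal C\supseteq[0,1/(dn)]^Q$. Hence $h=\log n+O_d(1)$.

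In the second case, $Q$ is partitioned into $w=\binom n{\lfloor n/2\rfloor}$ chains. Thus $e(Q)\le w^D$ and $h\ge\log(D/w)-1$. The vector $y_i=2^{-n}\binom n{|i|}$ lies in $\mathcal C$, so $h$ is at most the entropy of the $\mathrm{Binomial}(n,\frac12)$ law. Both bounds equal $\frac12\log n+O(1)$.

Theorem 1 now gives both formulas. ∎

Next, consider the $D$ equations
$$\sum_{I\in J(Q)}g_{s,I}\prod_{i\in I}z_i=0,\qquad s=1,\dots,D,$$
with independent standard Gaussian coefficients. By Kushnirenko's theorem [14], they almost surely have $D!\operatorname{vol}\mathcal O=e(Q)$ solutions in $(\mathbb C^*)^Q$.

**Corollary 3 (Real Solutions on Order Polytopes).** *The expected number $E$ of solutions in $(\mathbb R^*)^Q$ satisfies*
$$C^{-D}\sqrt{e(Q)}\le E\le\big(C(1+h)^6\big)^D\sqrt{e(Q)}.$$
*In particular, $\log E=\frac12\log e(Q)+O(D\log\log D)$ uniformly over all posets with $D\ge3$.*

*Proof.* Map the positive orthant to the unit sphere by the normalized vector of monomials. The expected number of positive solutions is the volume of the image divided by $\operatorname{vol}(\mathbb{RP}^D)=V_{\rm chain}$; see [8] or [16, Theorem 3.1].

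With $\theta_i=2\log z_i$, this map is $\theta\mapsto\sqrt{\mathbb P_\theta}$, and its image has volume $2^{-D}V$. The $2^D$ orthants contribute equally, so $E=V/V_{\rm chain}$. Stirling's formula gives $V_{\rm chain}=(D!)^{-1/2}\exp(O(D))$, and Theorem 1 completes the proof. ∎

## 4 Conclusion

On a distributive lattice, the split of $\log V$ into richness and distinguishability has a combinatorial form. It compares the number of maximal chains with the number of all orderings, and takes half the logarithm of the ratio. This determines $\log V$ to first order whenever the volume decays faster than exponentially, and to within $O(D)$ when $h$ is bounded.

Remark 1 shows that a remainder of order $D$ is unavoidable. We do not know whether the term $\log(1+h)$ in Theorem 1 can be removed.

## Appendix

## A Bounds on the Natural Parameters

### A.1 Proof of Lemma 1

We replace the law of $x_A$ by a law on nested sets, and re-optimize the remaining co-ordinates. The resulting entropy changes slowly when the marginals on $A$ move.

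**Construction.** Let $R=Q\setminus A$, and let $\mathcal U$ be the open convex set of $\alpha\in\mathbb R^A$ with $(\alpha,\eta_R)\in\operatorname{int}\mathcal O$. For $\alpha\in\mathcal U$ and $t\in(0,1)$, the set $B_t=\{i\in A:\alpha_i>t\}$ is an ideal of $A$. For $\tau\in\mathbb R^R$ and an ideal $B$ of $A$, define
$$Z_\tau(B)=\sum_{I\in J(Q):\,I\cap A=B}\exp\tau(I\cap R),$$
and put
$$\Phi(\tau,\alpha)=\int_0^1\log Z_\tau(B_t)\,dt-\tau\cdot\eta_R,\qquad\Psi(\alpha)=\min_\tau\Phi(\tau,\alpha).$$

The minimum is attained. Indeed, if $(\alpha,\eta_R+w)\in\mathcal O$, then the level set of this vector at height $t$ contributes a term to $Z_\tau(B_t)$. This gives $\Phi(\tau,\alpha)\ge\tau\cdot w$. For $\alpha$ in a compact subset of $\mathcal U$, we therefore have $\Phi(\tau,\alpha)\ge\rho\|\tau\|_2$ for some $\rho>0$, while $\Phi(0,\alpha)\le D\log2$. Minimizers thus exist and are locally bounded, and $\Psi$ is locally Lipschitz.

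For a minimizer $\tau$, let $\mu_t$ be the distribution on $\{I:I\cap A=B_t\}$ proportional to $\exp\tau(I\cap R)$. Stationarity in $\tau$ says that the mixture $\mu=\int_0^1\mu_t\,dt$ has mean $(\alpha,\eta_R)$. Moreover,
$$H(\mu)\ge\int_0^1H(\mu_t)\,dt=\Psi(\alpha).$$
Take $\alpha=\eta_A+v_A$. Gibbs' inequality gives $H(\mu)+\theta\cdot(\eta+v)\le\psi(\theta)=H(x_Q)+\theta\cdot\eta$. Hence
$$\theta\cdot v\le H(x_Q)-\Psi(\eta_A+v_A). \tag{6}$$

**The cost of nesting.** By the four functions theorem, $B\mapsto\log Z_\tau(B)$ is supermodular. Among random ideals of $A$ with given marginals, the level sets maximize the expectation of a supermodular function [15]. To see this, choose among the maximizers one with the largest $\mathbb E|B|^2$. It cannot charge two incomparable ideals, since mass could be moved to their union and intersection. It is therefore supported on a chain, and its marginals identify it as the law of the level sets.

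For every $\tau$, this fact and Gibbs' inequality give
$$\Phi(\tau,\eta_A)\ge\mathbb E_\theta\big[\log Z_\tau(I\cap A)\big]-\tau\cdot\eta_R\ge H(x_R\mid x_A).$$
Thus
$$\Psi(\eta_A)\ge H(x_Q)-H(x_A). \tag{7}$$

**The cost of moving.** By (6) and (7), it suffices to prove that
$$|\Psi(\alpha+v_A)-\Psi(\alpha)|\le4D\varphi(\gamma) \tag{8}$$
whenever both points lie in $\mathcal U$. By continuity we may assume that $\alpha$ has distinct co-ordinates. The same is then true at all but finitely many points of the segment $\alpha+sv_A$, $0\le s\le1$.

Fix such a point, call it $\alpha$ again, and fix a minimizer $\tau$ there. For $j\in R$, put
$$\ell_j=\max\{\alpha_i:i\in A,\ i>j\},\qquad u_j=\min\{\alpha_i:i\in A,\ i<j\},$$
with default values $0$ and $1$. Then $\ell_j<\eta_j<u_j$. Under $\mu_t$, the set $I\cap R$ ranges over the ideals of $R$ lying between
$$L_t=\{j:\ell_j>t\}\qquad\text{and}\qquad U_t=\{j:u_j>t\}.$$

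The function $q_j(t)=\mu_t(x_j=1)$ is non-increasing. Indeed, for $t<t'$, start from the log-modular measure on the interval $[L_{t'},U_t]$. Conditioning on an increasing event gives the law of $I\cap R$ under $\mu_t$, and conditioning on a decreasing event gives its law under $\mu_{t'}$. The claim follows from FKG.

Also, $q_j=1$ below $\ell_j$, $q_j=0$ above $u_j$, and $\int_0^1q_j=\eta_j$. The one-sided limits therefore satisfy
$$q_j(\ell_j+)\ge\eta_j-\ell_j,\qquad1-q_j(u_j-)\ge u_j-\eta_j. \tag{9}$$

Fix $i\in A$. Let $(L,U)$ and $(L',U')$ be the values of $(L_t,U_t)$ just above and just below $t=\alpha_i$, respectively. Then
$$L'\setminus L=\{j:\ell_j=\alpha_i\},\qquad U'\setminus U=\{j:u_j=\alpha_i\},\qquad L'\subseteq U.$$
Write $Z[\cdot,\cdot]$ for the total $\tau$-weight of an interval of $J(R)$. The function $\Phi(\tau,\cdot)$ is affine near $\alpha$, and
$$\frac{\partial\Phi}{\partial\alpha_i}=\log\frac{Z[L',U']}{Z[L,U]}=\log\frac{Z[L',U]}{Z[L,U]}-\log\frac{Z[L',U]}{Z[L',U']}.$$
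The first ratio on the right is the probability, just above $\alpha_i$, that all of $L'\setminus L$ is present. The second is the probability, just below $\alpha_i$, that all of $U'\setminus U$ is absent. By FKG and (9),
$$\Big|\frac{\partial\Phi}{\partial\alpha_i}\Big|\le\sum_{j:\,\ell_j=\alpha_i}\log\frac1{\eta_j-\ell_j}+\sum_{j:\,u_j=\alpha_i}\log\frac1{u_j-\eta_j}.$$
As $i$ varies, each $j$ occurs at most once in each sum.

We have $\Psi\le\Phi(\tau,\cdot)$, with equality at $\alpha$. Their derivatives along the segment therefore agree wherever that of $\Psi$ exists. If $\ell_j=\alpha_i$, then $d\ell_j/ds=v_i$, and likewise for $u_j$. For almost every $s$, we obtain
$$\Big|\frac{d\Psi}{ds}\Big|\le\sum_{j\in R}\left(\Big|\frac{d\ell_j}{ds}\Big|\log\frac1{\eta_j-\ell_j}+\Big|\frac{du_j}{ds}\Big|\log\frac1{u_j-\eta_j}\right).$$

Each $\ell_j$ is convex in $s$, and each $u_j$ is concave. Each thus has at most two monotone pieces, and each piece sweeps an interval of length at most $\gamma$. One piece contributes at most $\int_0^\gamma\log(1/t)\,dt=\varphi(\gamma)$ to the integral over $s$. This proves (8). ∎

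### A.2 Proof of Lemma 2

For a random ideal $I$, let $M_i=\{j<i:j\notin I\}$ and $M^i=\{j>i:j\in I\}$. Define $W=W_-\cup W_+$, where
$$W_-=\{i:\mathbb P_\theta(x_i=0,\ |M_i|\le\Delta)<\varepsilon\},$$
$$W_+=\{i:\mathbb P_\theta(x_i=1,\ |M^i|\le\Delta)<\varepsilon\}.$$

**Entropy of $W$.** We reveal a sparse random set of co-ordinates, a device familiar from pinning arguments [19]. Let $p=\log(1/\varepsilon)/\Delta$. The bound is trivial if $p\ge1$. Otherwise, let $S$ contain each element independently with probability $p$.

For $i\in W_-$, predict $x_i=0$ exactly when some $j\in S$ with $j<i$ is absent. An error requires $x_i=0$ and $S\cap M_i=\emptyset$. Averaged over $S$, this has probability at most $\varepsilon+(1-p)^\Delta\le2\varepsilon$. Elements of $W_+$ are predicted dually.

For fixed $S$, the vector $x_W$ is determined by $x_S$ and the error indicators. Subadditivity of entropy, followed by Jensen's inequality in $S$, gives $H(x_W)\le pD+D\varphi(2\varepsilon)$.

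**Parameters outside $W$.** Let $i\notin W_-$, and put $\nu=\mathbb P_\theta(\,\cdot\mid x_i=0)$. This is a log-modular measure on an interval of $J(Q)$. If $x_i=0$ and $M_i=\emptyset$, then $I\cup\{i\}$ is an ideal. Hence
$$\exp(\theta_i)\,(1-\eta_i)\,\nu(M_i=\emptyset)\le1. \tag{10}$$

The event $\mathcal E=\{|M_i|\le\Delta\}$ has $\nu(\mathcal E)\ge\varepsilon$. Let
$$F=\Big\{j<i:\ \nu(j\in M_i\mid\mathcal E)>\frac1{2\Delta}\Big\},$$
so that $|F|\le2\Delta^2$. Take independent copies $M,M'$ of $M_i$ under $\nu(\cdot\mid\mathcal E)$. The expected size of $(M\cap M')\setminus F$ is at most $\frac12$. So this set is empty with probability at least $\frac12$.

Colour the elements of $\{j<i\}\setminus F$ red or blue uniformly at random. With probability at least $4^{-\Delta}/2$, all of $M\setminus F$ is red and all of $M'\setminus F$ is blue. Some fixed colouring therefore satisfies
$$\nu(\text{all blue elements are present})\cdot\nu(\text{all red elements are present})\ge\tfrac12\varepsilon^24^{-\Delta}.$$

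For $j\in F$ we have $\nu(x_j=1)\ge\eta_j-\eta_i\ge\delta_i$. All these events are increasing, so FKG gives
$$\nu(M_i=\emptyset)\ge\tfrac12\varepsilon^24^{-\Delta}\delta_i^{2\Delta^2}.$$
Since $\delta_i\le\frac12$ and $1-\eta_i\ge\delta_i$, inequality (10) yields
$$\theta_i\le(2\Delta^2+2\Delta+2)\log\frac1{\delta_i}+2\log\frac1\varepsilon\le6\Delta^2\log\frac1{\delta_i}+2\log\frac1\varepsilon .$$
Complementing ideals reverses the order and negates $\theta$. The same bound therefore holds for $-\theta_i$ when $i\notin W_+$. ∎

## B The Volume Upper Bound

### B.1 Covering the Order Polytope

Form a multigraph on $Q\cup\{*\}$ as follows. Each pair $i<j$ gives an edge with *slack* $\eta_i-\eta_j$. Each $i$ is joined to $*$ by two edges, with slacks $\eta_i$ and $1-\eta_i$. Write $s_f(\eta)$ for the slack of an edge $f$.

The interior of $\mathcal O$ is the set on which all slacks are positive. For an edge $\{i,j\}$ within $Q$, the slack equals $\mathbb P_\theta(x_i\ne x_j)$. The slacks of any spanning tree form an affine co-ordinate system with Jacobian $\pm1$.

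On $\operatorname{int}\mathcal O$, use the metric
$$d(\eta,\eta')=\max_f\Big|\log_2\frac{s_f(\eta)}{s_f(\eta')}\Big|.$$
Let $\mathcal N$ be a maximal set of points at pairwise distance greater than $1$. The *cells* $B(c)=\{\eta:d(c,\eta)\le1\}$, for $c\in\mathcal N$, cover the interior. The balls of radius $\frac12$ about these points are disjoint, so $\mathcal N$ is countable. This is a version of the covering by Macbeath regions [9].

Fix $c\in\mathcal N$. For $k\ge0$, let $\Pi_k$ be the partition into connected components formed by the edges with $s_f(c)<2^{-k}$. Then $\Pi_0$ has a single block, and the partitions refine to singletons as $k$ grows. Fix a total order on the vertices, with $*$ first.

For $i\in Q$, let $k_i\ge1$ be the least $k$ for which $i$ is first in its block of $\Pi_k$. Call that block $K_i$, and put $\bar k=D^{-1}\sum_ik_i$. We record four properties.

**(a)** The set $K_i$ omits $*$, and the vectors $\mathbf 1_{K_i}$ form a unitriangular matrix. Blocks with the same value of $k_i$ are disjoint. At $c$, every edge leaving $K_i$ has slack at least $2^{-k_i}$, and $K_i$ is spanned by edges of smaller slack.

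**(b)** The edges of a minimum spanning tree at $c$ can be labelled $f_i$ so that $2^{-k_i}\le s_{f_i}(c)<2^{1-k_i}$. Indeed, the number of tree edges with slack at least $2^{-k}$ is $|\Pi_k|-1=|\{i:k_i\le k\}|$. Using this tree as a co-ordinate system gives
$$\operatorname{vol}B(c)\le3^D\prod_i2^{-k_i}. \tag{11}$$

**(c)** The vector $y_i=2^{-k_i}/(2k_i^2)$ lies in $\mathcal C$. Distinct comparable elements with $k_i=k_j=k$ satisfy $|c_i-c_j|\ge2^{-k}$. A chain therefore contains at most $2^k$ such elements, and $\sum_k1/(2k^2)<1$.

**(d)** For $\eta\in B(c)$, the numbers $\delta_j$ of Lemma 2 satisfy $\sum_j\log_2(1/\delta_j)\le4D\bar k$. This is because, at each vertex, the least incident slack at $c$ is attained by some $f_i$. Then $\delta_j\ge2^{-k_i-1}$, and each $f_i$ serves at most two vertices.

Although there are infinitely many cells, they have a bounded weighted count.

**Lemma 3 (Cell Count).** $\displaystyle\sum_{c\in\mathcal N}\prod_ik_i(c)^{-2}\le C^D$.

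*Proof.* Choose $g$ on $(0,1)$ with $g'(s)=(1+\log(1/s))^{-1}-1$. Then
$$-1<g'<0,\qquad g''(s)=\frac1{s\,(1+\log(1/s))^2}>0.$$
Define $F(\eta)=\max_T\sum_{f\in T}g(s_f(\eta))$, where $T$ ranges over spanning trees. This function is strictly convex. Since $g$ decreases, the maximum is attained by a minimum spanning tree $T(\eta)$.

Outside finitely many hyperplanes, $T(\eta)$ is unique and locally constant. On that open set, $\nabla F$ is injective, $\|\nabla F\|_1\le2D$, and $\det\nabla^2F=\prod_{f\in T(\eta)}g''(s_f(\eta))$. Changing variables gives
$$\int_{\mathcal O}\prod_{f\in T(\eta)}g''(s_f(\eta))\,d\eta\le\frac{(4D)^D}{D!}\le(4\mathrm e)^D. \tag{12}$$

Suppose that $d(c,\eta)\le\frac12$. The $j$-th smallest slack in a minimum spanning tree is the least threshold at which the edges up to that threshold contain a forest with $j$ edges. It therefore changes by a factor of at most $\sqrt2$ between $c$ and $\eta$. By (b), the integrand in (12) is at least $C^{-D}\prod_i2^{k_i}k_i^{-2}$.

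The ball of radius $\frac12$ about $c$ contains all the points
$$c+\sum_i\xi_i2^{-k_i}\mathbf 1_{K_i},\qquad|\xi_i|\le\tfrac1{16}.$$
To check this, take an edge of slack $s$ at $c$. Only levels $k$ with $2^{-k}\le s$ can change its slack, each by at most $2^{-k}/8$. The total change is at most $s/4$.

By (a), the ball thus has volume at least $8^{-D}\prod_i2^{-k_i}$. Summing over the disjoint balls in (12) proves the lemma. ∎

### B.2 The Volume of a Cell

With $a$ as in (4), define integers $m_i\ge1$ by $2^{-m_i}<a_i\le2^{1-m_i}$. Let $\bar m$ be their average. By (4),
$$2^{-D\bar m}\le\omega,\qquad\bar m\le3(1+h). \tag{13}$$
Let $\Theta(c)=\{\theta:\eta(\theta)\in B(c)\}$, and let $V(c)$ be its Fisher volume.

**Lemma 4 (Cell Volume Bounds).** *For every $c\in\mathcal N$,*
$$V(c)^2\le\big(C\,\bar k^5\,\bar m^3\big)^D\omega\qquad\text{and}\qquad V(c)^2\le\big(C\,\bar k^4\,2^{-\bar k/3}\big)^D.$$

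*Proof.* Fix $\theta\in\Theta(c)$ and $k\ge1$, and put $\varepsilon=2^{-k}$. Let $R$ be any set of elements with $k_i=k$. Choose a representative $r_i\in K_i$ for each $i\in R$.

Apply Lemma 1 with
$$A=\bigcup_{i\in R}K_i,\qquad v=\frac\varepsilon8\sum_{i\in R}\operatorname{sign}\big(\theta(K_i)\big)\mathbf 1_{K_i}.$$
Only edges leaving a block change their slack. At $\eta(\theta)$ these have slack at least $\varepsilon/2$, and they change by at most $\varepsilon/4$. So $\eta+v$ is interior.

The vector $x_A$ is determined by its values at the representatives and the disagreement indicators along spanning trees of the blocks. By (a), each indicator has mean below $2\varepsilon$. Thus $H(x_A)\le H\big((x_{r_i})_{i\in R}\big)+D\varphi(2\varepsilon)$, and Lemma 1 gives
$$\sum_{i\in R}|\theta(K_i)|\le8\cdot2^k\,H\big((x_{r_i})_{i\in R}\big)+CDk. \tag{14}$$

Such inequalities convert into volume bounds as follows. By (a), the co-ordinates $\theta(K_i)$ have Jacobian $1$. An $\ell_1$ ball of radius $\Lambda$ in dimension $n$ has volume at most $(2\mathrm e\Lambda/n)^n$.

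Suppose that $Q$ is partitioned into classes $R$, and that $\sum_{i\in R}|\theta(K_i)|\le D\Lambda_R$ throughout $\Theta(c)$. For any positive weights with $\sum_Rq_R\le1$, Gibbs' inequality then gives
$$\operatorname{vol}\Theta(c)\le\prod_R\Big(\frac{2\mathrm eD\Lambda_R}{|R|}\Big)^{|R|}\le\prod_R\Big(\frac{2\mathrm e\Lambda_R}{q_R}\Big)^{|R|}. \tag{15}$$

**First bound.** Use the classes $R=\{i:k_i=k,\ m_i=m\}$, with representatives $r_i=i$. The indicator of an antichain lies in $\mathcal C$. By (4), an antichain in $R$ therefore has at most $D2^{1-m}$ elements.

The vector $x_R$ is determined by the antichain of maximal elements of $I\cap R$. Subadditivity of entropy and concavity of $\varphi$ give
$$H(x_R)\le D\varphi(2^{1-m})\le2Dm2^{-m}.$$
By (14), we may take $\Lambda_R=Ckm(1+2^{k-m})$. Choose $q_R=1/(4k^2m^2)$. Then (5), (11) and (15) give
$$V(c)^2\le C^D\prod_i(k_im_i)^3\big(2^{-k_i}+a_i\big).$$

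With $y$ as in (c), we have $2^{-k_i}+a_i\le2k_i^2a_i(1+y_i/a_i)$. By (4), $\prod_i(1+y_i/a_i)\le\mathrm e^D$ and $\prod_ia_i\le\omega$. The first bound follows from the inequality of arithmetic and geometric means.

**Second bound.** Use the classes $R=\{i:k_i=k\}$. For the given $\theta$, take $W$ from Lemma 2 with $\varepsilon=2^{-k}$ and $\Delta=\lceil2^{k/3}\rceil$. Then $H(x_W)\le CDk2^{-k/3}$.

For the blocks that meet $W$, choose representatives in $W$. By (14), these blocks contribute at most $CDk2^{2k/3}$ to $\sum_{i\in R}|\theta(K_i)|$. By Lemma 2 and (d), the other blocks contribute at most
$$\sum_{j\notin W}|\theta_j|\le C\Delta^2D\bar k+2Dk.$$

We may therefore take $\Lambda_R=Ck\bar k2^{2k/3}$, which does not depend on $\theta$. Choose $q_R=1/(2k^2)$. Then (5), (11) and (15) give
$$V(c)^2\le C^D\prod_ik_i^3\,\bar k\,2^{-k_i/3}\le\big(C\bar k^42^{-\bar k/3}\big)^D.\qquad∎$$

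### B.3 Proof of Theorem 1

The lower bound was proved in Section 2.1. Since $\prod_ik_i^2\le\bar k^{2D}$, Lemma 3 gives
$$V\le\sum_{c\in\mathcal N}V(c)\le C^D\sup_{c\in\mathcal N}\ \bar k(c)^{2D}\,V(c).$$

If $\bar k\le6\bar m$, the first bound of Lemma 4 yields
$$\bar k^{4D}V(c)^2\le\big(C\bar k^9\bar m^3\big)^D\omega\le\big(C\bar m^{12}\big)^D\omega.$$

If $\bar k>6\bar m$, the second bound and (13) yield
$$\bar k^{4D}V(c)^2\le\big(C\bar k^82^{-\bar k/3}\big)^D\le\big(C2^{-\bar k/6}\big)^D\le C^D2^{-D\bar m}\le C^D\omega.$$

Hence $V\le(C\bar m^6)^D\sqrt\omega$. By (13), this gives $V\le\big(C(1+h)^6\big)^D\sqrt\omega$, as required. ∎
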